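# General Convergence of Square-Root and Radical Iterations under Arbitrary Choice of Branches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cauchy's method and its second-derivative-free variants contain a square root, so McMullen's impossibility theorem for rational iterations does not apply to them. We study iterations without memory, in one complex variable, whose next iterate is an algebraic function of the current iterate and the coefficients of a polynomial of degree $d$. Convergence is required on an open dense set of data and for every choice of branches. We prove that for $d\ge4$ no such iteration makes the iterates converge to a root. If only the residuals must tend to zero, square roots suffice exactly when $d\le3$. In the same sense, iterations in radicals of order greater than one exist exactly when $d\le4$, and for $d\ge6$ there are none of any order. Methods that rely on a particular rule for selecting the branch are not covered.

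## 1. Introduction

This paper concerns iterative methods for the equation

$$f(z)=z^d+t_1z^{d-1}+\cdots+t_d=0,\qquad t\in\mathbb C^d,\quad d\ge2. \tag{1.1}$$

Newton's method replaces $f$ by a linear function and gives a rational formula. Cauchy's method [1] uses a quadratic and needs a square root. Liu and Li [2] removed the second derivative from it by fitting a conic. One of their methods is

$$z_{k+1}=z_k-\frac{2}{1+\sqrt{1-4\tau_k}}\,\frac{f(z_k)}{f'(z_k)},\qquad \tau_k=\frac{f\big(z_k-f(z_k)/f'(z_k)\big)}{f(z_k)}. \tag{1.2}$$

They also replaced the square root by its Taylor polynomials, which gives rational methods of orders three and four.

Rational methods have a global limitation. McMullen [3] proved that for $d\ge4$ none of them converges for an open dense set of polynomials and starting points. Doyle and McMullen [4] showed that towers of such iterations solve the quintic but not the sextic. Shub and Smale [5] removed the limitation by allowing complex conjugation.

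A method such as (1.2) goes beyond rational formulas in two ways. It extracts a root, and it selects a sign by a test that is not holomorphic. We ask whether the first operation alone can give general convergence.

An *algebraic iteration* is an equation

$$P(z_k,z_{k+1})=0,\qquad P\in\mathbb C(t)[z,w], \tag{1.3}$$

where $P$ is squarefree and nonconstant, and each irreducible factor involves $w$. The solutions $w\in\mathbb P^1$ are the *successors* of $z$. An *orbit* is any sequence satisfying (1.3). We use the following terms.

- The iteration is *generally convergent* if, for an open dense set of pairs $(t,z_0)$, every orbit from $z_0$ satisfies $f(z_k)\to0$.
- It is *in radicals* if the Galois group of $P$ over $\mathbb C(t,z)$ is solvable, and *in square roots* if that group is a $2$-group. Any depth of nesting is allowed.
- It has *order greater than one* if, for generic $f$, there is $c>1$ such that $f(w)=O(|f(z)|^c)$ for all successors $w$ as $z$ tends to a root.

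Our main result, Theorem 2.9, says that for $d\ge4$ a generally convergent algebraic iteration, applied once to a root, must produce all the other roots. Its orbits therefore cannot all converge. We deduce the exact degree limits for square roots and for radicals of order greater than one, and we extend the theorem on the sextic. Every choice of branches is required to work. We prove nothing about (1.2) with a fixed sign rule.

The closest earlier results are [3, 4], which treat single-valued iterations. Kneisl [6] studied the dynamics of Cauchy's method. Failure of general convergence for two simultaneous rational methods is proved in [7, 8]. Gotou [9] studied multiplier maps of multivalued iterations.

McMullen's proof shows that a generally convergent family is constant up to Möbius conjugacy. This is false for multivalued iterations (Example 4.1), so a different argument is needed. We start from his observation that multipliers must be constant. The use of homoclinic cycles follows an idea of Ji and Xie [10], and the passage from local to global invariants is in the spirit of Buff and Epstein [11]. Lemma 2.2 adapts arguments of Lyubich [12] and Dinh and Sibony [13]. The field argument in Lemma 2.5 is akin to Fried's [14]. We also use Jouanolou's theorem [15].

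Section 2 contains the convergence analysis. Section 3 treats square roots, radicals and towers. Section 4 gives examples, and Section 5 concludes.

## 2. Development of the Framework and Convergence Analysis

### 2.1. Setting

We allow $t$ to range over any irreducible complex variety $X$, with $P\in\mathbb C(X)[z,w]$. Let $A=A_t$ be the zero set of a nonzero polynomial in $\mathbb C(X)[z]$. Throughout this section we assume:

**(H)** For $(t,z_0)$ in an open dense set $\mathcal W$, every orbit from $z_0$ approaches $A_t$.

In particular, $w-z$ does not divide $P$.

Choose a countable algebraically closed field $F_0\subset\mathbb C$ over which $X$, $P$ and $A$ are defined. Fix a parameter $t^0$ in the projection of $\mathcal W$ that is generic over $F_0$. Unless stated otherwise, we work at $t^0$. Let $K\subset\mathbb C$ be the algebraic closure of $F_0(t^0)$.

Every element of $K$ extends uniquely to a germ of an algebraic function over $F_0$ at $t^0$. A transcendence basis $t_1,t_2,\dots$ of $F_0(X)$ gives local coordinates and derivations $\delta_i=\partial/\partial t_i$ of $K$. The field $F_i=\ker\delta_i$ is algebraically closed, $K$ has transcendence degree one over it, and $\bigcap_{i\ge1} F_i=F_0$.

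Let $Q\in K[z,w]$ be an irreducible factor of $P$ involving both variables. Let $\Gamma$ be the compact Riemann surface of $Q=0$; we call it a *component*. The coordinates $z,w$ define maps $p,q:\Gamma\to\mathbb P^1$ of degrees $m,n$.

A point $e\in\Gamma$ is an *edge* from $p(e)$ to $q(e)$. Write $a_e,b_e$ for the local degrees of $p,q$ at $e$. For every finitely supported function $W$ on $\mathbb P^1$,

$$\sum_e a_eW(p(e))=m\sum_xW(x),\qquad \sum_e b_eW(q(e))=n\sum_xW(x). \tag{2.1}$$

An edge is *regular* if its endpoints are finite and $Q_zQ_w\ne0$ there. All but finitely many edges are regular. A path of regular edges determines a local biholomorphism, which depends holomorphically on $t$. A *cycle* is a closed path, and its points are *periodic*. The *multiplier* of a regular cycle is the product of $-Q_z/Q_w$ along it.

In the rest of Section 2.1, and in Sections 2.2 and 2.3, we assume $n>m$.

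**Lemma 2.1.** *(i) If an irreducible curve with $n>m\ge1$ is defined over an algebraically closed field $F\subset\mathbb C$, then its periodic points lie in $\mathbb P^1(F)$.*

*(ii) A regular cycle of $\Gamma$ through a point outside $A$ has its multiplier in $F_0$.*

*Proof.* (i) Suppose $x_0,\dots,x_k=x_0$ is a cycle with $x_0\notin\mathbb P^1(F)$. Then each $(x_{j-1},x_j)$ is a generic point of the curve over $F$. The degree of $F(x_0,\dots,x_k)$ over $F(x_j)$ is therefore $n/m$ times its degree over $F(x_{j-1})$. This contradicts $x_k=x_0$.

(ii) By (i), the cycle lies in $K$. Together with $t^0$ and the coefficients of $Q$, it is the generic point of an $F_0$-variety $X'$ that is generically finite over $X$.

A multiplier outside $F_0$ is a nonconstant rational function on $X'$, so its modulus is less than one on a nonempty open set. Choose a point of this set where $X'\to X$ is a local isomorphism and the cycle is regular and not contained in $A_t$. The cycle then attracts an orbit from each point of an open set of pairs $(t,z_0)$. This contradicts (H). ∎

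### 2.2. Backward branches

A *branch of length $k$* on a domain $D$ is a sequence of holomorphic maps $g_0=\mathrm{id},g_1,\dots,g_k$ such that $(g_j(x),g_{j-1}(x))$ is a regular edge for all $x\in D$ and $1\le j\le k$. We denote it by its last map.

**Lemma 2.2.** *There are a finite set $E\supset A\cup\{\infty\}$ and simply connected domains $U\Subset U_1\subset\mathbb P^1\setminus E$ with the following property. If $D\subset\mathbb P^1\setminus E$ is a simply connected domain and $B\subset D$ is compact, then for all large $k$ at least $\frac34n^k$ branches of length $k$ on $D$ map $B$ into $U$.*

*Proof.* Let $\sigma$ be spherical area of total mass one, and put

$$\Lambda\varphi(x)=\frac1n\sum_{q(e)=x}b_e\,\varphi(p(e)).$$

The Cauchy–Schwarz inequality gives $\|d\Lambda\varphi\|_2^2\le(m/n)\|d\varphi\|_2^2$.

The integrals $\int\Lambda\varphi\,d\sigma$ and $\int\varphi\,d\sigma$ are the means of $\varphi\circ p$ for the smooth probability measures $q^*\sigma/n$ and $p^*\sigma/m$. By Poincaré's inequality on $\Gamma$, they differ by at most $C\|d\varphi\|_2$.

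Hence, for smooth $\varphi$, the functions $\Lambda^k\varphi$ converge geometrically in $L^2$, and so almost everywhere, to a constant $\mu(\varphi)$. Moreover,

$$\Big|\mu(\varphi)-\int\varphi\,d\sigma\Big|\le C'\|d\varphi\|_2 .$$

Thus $\mu$ is a probability measure, and it has no atoms because points have zero capacity. For almost every $x$, the ends of the $n^k$ backward paths from $x$, counted with multiplicity, equidistribute to $\mu$.

Let $S$ consist of $A$, $\infty$, and the points $q(e)$ for irregular $e$. Choose $\ell$ with $|S|\sum_{k>\ell}(m/n)^k<1/20$. Let $E$ consist of the points reached from $S$ in at most $\ell$ steps.

Remove from $\mathbb C$ parallel rays issuing from the finite points of $E$, and call the remaining domain $U_1$. For all but countably many directions, $\mu(U_1)=1$. Choose Jordan domains $U_0\Subset U\Subset U_1$ with $\mu(U_0)>9/10$.

Let $N_k$ be the number of branches of length $k$ on $D$. A branch whose image avoids $S$ has $n$ extensions, and all branches avoid $S$ when $k\le\ell$. A branch whose image meets $S$ is determined by a forward path of length $k$ from $S$. There are at most $|S|m^k$ such paths. Thus $N_{k+1}\ge n(N_k-|S|m^k)$ for $k>\ell$, and $N_k\ge\frac{19}{20}n^k$ for all $k$.

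Each point starts at most $m^k$ forward paths. The areas of the images of all branches, counted with multiplicity, therefore sum to at most $m^k$. So at least $\frac9{10}n^k$ branches have area at most $20(m/n)^k$.

Maps of small area omit three uniformly separated points and hence form a normal family. When the areas tend to zero, all limits are constant. The images of any fixed compact set under these branches therefore have diameters tending uniformly to zero.

Add to $B$ a point $x\in D$ at which equidistribution holds. For large $k$, more than $\frac9{10}n^k$ backward paths from $x$ end in $U_0$. At least $\frac8{10}n^k$ of them belong to branches of small area, and these map $B$ into $U$. ∎

Let $\alpha,\beta$ be meromorphic functions on $\Gamma$ that are finite, with $\alpha\neq0$, at regular edges. Consider the equation

$$u\circ q=\alpha\cdot(u\circ p)+\beta. \tag{2.2}$$

Suppose $u$ is holomorphic on $U$, and $h$ is a germ of a branch at $x$ with $h(x)\in U$. Applying (2.2) edge by edge transports $u$ to a germ $h^\#u$ at $x$.

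**Lemma 2.3.** *Let $o\in U$. Suppose $h^\#u=u$ for every germ $h$ of a branch at $o$ with $h(o)\in U$. Then $u$ extends to a rational solution of (2.2).*

*Proof.* Let $D\subset\mathbb P^1\setminus E$ be a simply connected domain containing $o$. Let $D'\Subset D$ be a domain containing $o$. Every branch $h$ on $D$ with $h(D')\subset U$ gives a continuation $h^\#u$ of the germ of $u$ at $o$ to $D'$. By Lemma 2.2, this germ continues to a function $u_D$ on $D$.

For $x\in D$ and large $k$, at least $\frac34n^k$ backward paths from $x$ transport $u$ to $u_D$. Two such sets of paths intersect. The germ of $u_D$ at $x$ is therefore independent of $D$, and $u$ is holomorphic on $\mathbb P^1\setminus E$.

Choose $x$ such that neither $x$ nor its predecessors lie in $E$. For large $k$, at least three quarters of the paths from $x$ give $u$ at $x$. At least three quarters give $u$ at the predecessor through which they pass. A path in both sets proves (2.2) near one edge. Since $\Gamma$ is connected, (2.2) holds outside a finite set.

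Let $E'\subset E$ be the set of essential singularities of $u$, and suppose it is nonempty. By (2.2), $p(e)\in E'$ if and only if $q(e)\in E'$.

Some cycle in $E'$ has $\prod b_e/a_e>1$. Otherwise, let $W(x)$ be the maximum of this product over paths from $x\in E'$, including the empty path, and set $W=0$ elsewhere. Then $a_eW(p(e))\ge b_eW(q(e))$, and (2.1) gives $m\ge n$, a contradiction.

For $x\in E'$, let $M_x(\xi)$ be the maximum of $\log|u|$ on the circle of radius $\exp(-\xi)$ about $x$, in a local coordinate. It is increasing for large $\xi$. Equation (2.2) gives

$$M_{q(e)}(b_e\xi)\le M_{p(e)}(a_e\xi+C)+C\xi .$$

Following the cycle, we obtain $M_x(c\,\xi)\le M_x(\xi)+C'\xi$ for some $c>1$ and all large $\xi$. Hence $M_x(\xi)=O(\xi)$, so the singularity is not essential. Thus $E'$ is empty. ∎

### 2.3. Consequences of constant multipliers

We say that $\Gamma$ *descends to* an algebraically closed field $F\subset\mathbb C$ if

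$$R(\pi\circ p,\pi\circ q)=0 \tag{2.3}$$

for some nonconstant $\pi\in\mathbb C(z)$ and irreducible $R\in F[y,y']$. The curve $R=0$ then has the same degree ratio $n/m$.

We call $\Gamma$ *flat* if there is a nonzero rational differential $\Omega=\Omega(z)\,dz^N$, with $N\ge1$ and poles of order at most $N$, such that

$$q^*\Omega=\lambda\,p^*\Omega,\qquad \lambda\in F_0,\quad|\lambda|>1. \tag{2.4}$$

In that case $\theta(x)=1+N^{-1}\operatorname{ord}_x\Omega$ is nonnegative and satisfies

$$a_e\,\theta(p(e))=b_e\,\theta(q(e)). \tag{2.5}$$

**Lemma 2.4.** *Either $\Gamma$ is flat, or it descends to $F_i$ for every $i\ge1$.*

*Proof.* Fix $i$. Vary only the coordinate $t_i$, call it $t$, and write $\delta=\delta_i$.

Lemma 2.2 gives a branch $g$ on $U_1$ with $g(\overline U)\subset U$. It has an attracting fixed point $o\notin A$. Both persist for nearby $t$. By Lemma 2.1, $s=g'(o)$ is independent of $t$, and $0<|s|<1$. The Koenigs function $\psi=\lim_j s^{-j}(g^{\circ j}-o)$ is holomorphic in $t$ and in $z\in U$. It satisfies $\psi\circ g=s\psi$ and $\psi'\neq0$.

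Call a germ $h$ of a branch at $o$ a *return* if $h(o)\in U$. Put $H=\psi\circ h\circ\psi^{-1}$. This is a germ at $0$ depending holomorphically on $t$, with $H'(0)\ne0$.

Some return has $H(0)\ne0$. Indeed, $\psi$ extends to a neighbourhood of $\overline U$, so it has finitely many zeros in $U$. Each zero is the end of at most $m^k$ of the at least $\frac34n^k$ returns of length $k$.

For two returns and small $\varepsilon_1,\varepsilon_2$, solve

$$x=\varepsilon_1H_1(y),\qquad y=\varepsilon_2H_2(x)$$

by the implicit function theorem. When $\varepsilon_1=s^{j_1}$ and $\varepsilon_2=s^{j_2}$ with large exponents, the solution gives a fixed point of $g^{\circ j_1}\circ h_1\circ g^{\circ j_2}\circ h_2$ near $o$. The derivative there is $\varepsilon_1\varepsilon_2H_1'(y)H_2'(x)$, and by Lemma 2.1 it is independent of $t$.

By the identity theorem in each variable, $H_1'(y)H_2'(x)$ is independent of $t$ for all small $\varepsilon_1,\varepsilon_2$. Taking both to be zero and $H_1=H_2$ shows that every $H'(0)$ is constant. Taking only $\varepsilon_1=0$ then shows that

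$$H_1'\big(\varepsilon H_2(0)\big)\ \text{ is independent of }t. \tag{2.6}$$

*Case 1: every $H$ is affine at $t^0$.* Put $\eta=\psi''/\psi'$. Along an edge $w=T(z)$, consider the equation $\eta(z)=\eta(w)T'(z)+T''(z)/T'(z)$. It has the form (2.2), and every return preserves $\eta$. By Lemma 2.3, $\eta$ is a rational solution. If $\Phi$ denotes the multivalued continuation of $\psi$, then $\Phi\circ q$ is locally an affine function of $\Phi\circ p$.

Compute $\Phi''/\Phi'$ in a local coordinate $\zeta$ at $x$. If it has a pole, let $\iota(x)+1$ be its order. Otherwise put $\iota(x)=0$. Pulling back to $\Gamma$ gives $a_e\iota(p(e))=b_e\iota(q(e))$, so $\iota=0$ by (2.1).

Thus $d\Phi/d\zeta$ is $\zeta^{\theta(x)-1}$ times a unit, where $\theta$ satisfies (2.5) and equals one outside a finite set. By (2.5), an edge has both ends or neither end in the finite set where $\theta\notin\mathbb Q_{>0}$. Applying (2.1) to the restriction of $|\theta|$ to that set shows that $\theta=0$ there.

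Choose $N$ so that $N\theta$ is integral. Then $\Omega=(d\Phi)^N$ has trivial local monodromy on the sphere, so it is rational. It satisfies $q^*\Omega=\lambda p^*\Omega$ for a constant $\lambda$. If $g$ has length $k$, evaluation at $o$ gives $\lambda^k=s^{-N}$. Hence $\Gamma$ is flat.

*Case 2: some $H_1$ is not affine at $t^0$.* Then $H_1'$ has a nonzero Taylor coefficient of positive degree. Multiplying $\psi$ by a function of $t$, we make this coefficient constant. By (2.6), every $H_2(0)$ is constant. Using a return with $H_2(0)\ne0$ in (2.6), we find that every $H'$ is independent of $t$. So every $H$ is independent of $t$.

Consequently $v=-\partial_t\psi/\partial_z\psi$ satisfies $v\circ h=h'v+\partial_th$ for every return. Lemma 2.3 gives a rational solution of

$$Q_z\,v(z)+Q_w\,v(w)+Q^\delta=0\quad\text{on }\Gamma, \tag{2.7}$$

where $Q^\delta$ is obtained by differentiating the coefficients. Since $K$ is algebraically closed, there is also a solution $v\in K(z)$, which we now use. The derivation $\mathcal D=\delta+v(z)\partial_z$ extends to $K(\Gamma)$, and (2.7) says that $\mathcal Dw=v(w)$.

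Take a return with $H(0)\ne0$. For large $j$, the maps $g^{\circ j}\circ h$ have distinct attracting fixed points $c_j$, with $\psi(c_j)\sim s^jH(0)$. They lie in $K$ by Lemma 2.1. All but finitely many are not poles of $v$, and then by (2.7) their cycles contain no pole.

Differentiating $Q=0$ and subtracting (2.7) shows that $\delta x-v(x)$ is multiplied by $-Q_z/Q_w$ along each edge of such a cycle. The multiplier is not one, so $\delta c_j=v(c_j)$.

Jouanolou's theorem [15] states that an algebraic foliation of a smooth projective surface, over an algebraically closed field of characteristic zero, has a nonconstant rational first integral if it has infinitely many invariant irreducible algebraic curves. The coefficients of $v$ lie in the function field of a curve over $F_i$. Thus $\mathcal D$ defines a foliation on the product of this curve with $\mathbb P^1$, and the $c_j$ give infinitely many invariant curves.

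We obtain $\pi\in K(z)\setminus F_i$ with $\mathcal D\pi=0$. Since $\ker\delta=F_i$, we have $\pi\notin K$. Both $\pi(z)$ and $\pi(w)$ are killed by the nonzero derivation $\mathcal D$ of $K(\Gamma)$, a field of transcendence degree two over $F_i$. They are therefore algebraically dependent over $F_i$, which is (2.3). ∎

Now let $w$ be an indeterminate, and let $z_1,\dots,z_n$ be the roots of $Q(\cdot,w)$. Put $\mathcal Z=K(z_1,\dots,z_n)$. We call $\Gamma$ *folded* if $w\notin\mathcal Z$, that is, if a point is not a rational function of its predecessors.

**Lemma 2.5.** *Suppose $\Gamma$ is folded. Then $K(w)\cap\mathcal Z=K(\varpi(w))$ for a rational map $\varpi$ of degree at least two. The solutions of $\varpi(w')=\varpi(w)$ are conjugate over $\mathcal Z$. The successors under $\Gamma$ of any point form a union of fibres of $\varpi$.*

*Proof.* The intersection contains the symmetric functions of the $z_j$, which are not all constant. Lüroth's theorem gives $\varpi$, and $\mathcal Z$ is Galois over $K(\varpi)$. Hence $\mathcal Z$ and $K(w)$ are linearly disjoint over their intersection.

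Every solution $w'$ is therefore conjugate to $w$ over $\mathcal Z$, and so satisfies $Q(z_1,w')=0$. This proves the last assertion at all but finitely many edges. It extends to the others by continuity, since $\varpi$ is open. ∎

**Lemma 2.6.** *If $\Gamma$ descends to $F$ and is not folded, then the cross-ratio of any four distinct periodic points lies in $F$.*

*Proof.* Let $V$ be the set of critical values of $\pi$ outside $\mathbb P^1(F)$, and suppose it is nonempty. By Lemma 2.1(i), the curve $R=0$ has no cycle in $V$. So some $c\in V$ has no $R$-predecessor in $V$. All its predecessors lie outside $\mathbb P^1(F)$, so none is a critical value of $\pi$. Also, $c$ is not a branch point of the algebraic function $y(y')$ defined by $R$, because those branch points are defined over $F$.

It follows that the field generated over $\mathbb C(y')$ by all solutions $z$ of $R(\pi(z),y')=0$ is unramified above $y'=c$. With $y'=\pi(w)$, this field contains $\mathcal Z$. It cannot contain $w$, since $\mathbb C(w)/\mathbb C(y')$ is ramified above $c$. Thus $\Gamma$ is folded, a contradiction.

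All critical values of $\pi$ therefore lie in $\mathbb P^1(F)$. A finite cover of $\mathbb P^1$ branched only over such points is defined over $F$ [16]. Hence $\pi=\pi_0\circ M$ with $\pi_0\in F(z)$ and a Möbius map $M$. After conjugation by $M$, the curve $Q=0$ is a component of $R(\pi_0(z),\pi_0(w))=0$, so it is defined over $F$. Lemma 2.1(i) finishes the proof. ∎

### 2.4. The main theorem

Assume for the moment that every irreducible factor of $P$ involves both variables. An edge from $r\in A$ to itself with $a_e=b_e$ has a multiplier $\nu_e$, the value of $(q-r)/(p-r)$ at $e$. Call $r\in A$ a *sink* if every edge from $r$, in every component, satisfies three conditions:

- it ends at $r$;
- $b_e\ge a_e$;
- if $a_e=b_e$ and $\nu_e\in F_0$, then $|\nu_e|\le1$.

The set of sinks is invariant under $\operatorname{Gal}(K/F_0(t^0))$.

**Lemma 2.7.** *If every orbit from $z_0$ converges to a point of $A$, and none of them meets $A$, then some orbit from $z_0$ converges to a sink.*

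Only countably many starting points have an orbit that meets $A$.

*Proof.* There is $\varepsilon>0$ with the following property. If $r\in A$ is not a sink and $z\ne r$ is close enough to $r$, then a finite orbit from $z$ leaves the disc of radius $\varepsilon$ about $r$. Indeed, either an edge leads from $r$ to another point, or an edge at $r$ multiplies small distances from $r$ by a factor bounded below by a constant greater than one.

Suppose no orbit converges to a sink. Follow an orbit until it is very close to its limit, leave the disc about that limit, and repeat. The resulting orbit does not converge. ∎

**Proposition 2.8.** *The cross-ratio of any four distinct sinks lies in $F_0$.*

*Proof.* Suppose there are at least four sinks, and take any component $\Gamma$. We first show that the equality of divisors

$$m\,q^*(r)=n\,p^*(r) \tag{2.8}$$

cannot hold at three points. Move those points to $0,1,\infty$. Then $q^m/p^n$ and $(q-1)^m/(p-1)^n$ are constant. Logarithmic differentiation gives $(q-1)/q=(p-1)/p$. Hence $p=q$, which is excluded.

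At a sink $r$ we have

$$n\ge\sum_{p(e)=r}b_e\ge\sum_{p(e)=r}a_e=m .$$

If $n=m$, equality holds throughout, and (2.8) holds at every sink. Thus $n>m$.

Suppose $\Gamma$ is flat. If $\theta(r)>0$ at a sink, then (2.5) and (2.4) give $a_e=b_e$ and $\nu_e^{N\theta(r)}=\lambda$ for its edges. This contradicts the definition of a sink. So $\theta(r)=0$.

Where $\theta(x)=0$, write $\Omega\sim c_x(d\zeta/\zeta)^N$ and put $W(x)=|c_x|^{1/N}$. Put $W=0$ elsewhere. Then

$$b_eW(q(e))=|\lambda|^{1/N}a_eW(p(e)),$$

and (2.1) gives $|\lambda|^{1/N}=n/m$. Every edge from a sink therefore has $b_e=(n/m)a_e$. These numbers sum to $n$, so (2.8) holds at every sink. Hence $\Gamma$ is not flat.

Suppose $\Gamma$ is folded. By Lemma 2.5, each sink is a whole fibre of $\varpi$. The Riemann–Hurwitz formula allows at most two such points. Hence $\Gamma$ is not folded.

By Lemmas 2.4 and 2.6, the cross-ratio lies in every $F_i$, and so in $F_0$. ∎

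We return to (1.1), with $X=\mathbb C^d$ and $A$ the set of roots. Factors of $P$ independent of $z$ are allowed again.

**Theorem 2.9.** *Let $d\ge4$. If an algebraic iteration is generally convergent, then for generic $f$ every successor of a root is a root, and each root has all the other roots as successors.*

*In particular, there is no algebraic iteration for which every orbit from an open dense set of pairs $(t,z_0)$ converges to a root.*

*Proof.* Suppose every root has a finite orbit ending outside $A$. By continuity, from any point close to $A$ we can then reach a fixed positive distance from $A$. Doing this repeatedly contradicts (H). So some root has all its successors in $A$. The Galois group of $f$ is $S_d$, so the same holds for every root.

By double transitivity, either each root has all the others as successors, or each root is its own only successor.

In the second case, $P$ has no factor independent of $z$, and every orbit approaching $A$ converges. Lemma 2.7 gives a sink, and by transitivity every root is a sink. The cross-ratio of four roots is transcendental over $F_0$, which contradicts Proposition 2.8. Thus the first case holds at $t^0$, and hence generically.

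In the first case, an orbit can move from near one root to near another infinitely often. Such an orbit does not converge. ∎

**Corollary 2.10.** *Let $d\ge4$. Consider an algebraic iteration of order greater than one, not assumed to satisfy (H). Suppose that, for generic $f$, each root is its own only successor. Then a nonempty open set of polynomials has an attracting cycle containing no root.*

*Proof.* Take any generic $t^0$. All roots are sinks, every factor of $P$ involves both variables, and $w-z$ is not a factor. Apart from excluding $w-z$, the proof of Proposition 2.8 uses (H) only through Lemma 2.1(ii). The conclusion of that lemma must therefore fail, and its proof produces the required open set. The cycle contains a point that is not a root, so it contains no root. ∎

## 3. Some Special Cases

### 3.1. Square roots and radicals

**Theorem 3.1.** *A generally convergent iteration in square roots exists if and only if $d\le3$. For $d\ge6$, there is no generally convergent iteration in radicals.*

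*Proof.* Newton's method for $d=2$ and McMullen's method [3] for $d=3$ are generally convergent and rational.

Let $d\ge4$, and let $r$ be a root. By Theorem 2.9, the splitting field of $P(r,w)$ over $F_0(t^0,r)$ has Galois group $S_{d-1}$. This group arises by specialization, so it is a quotient of a subgroup of the Galois group of $P$. But $S_{d-1}$ is not a $2$-group for $d\ge4$, and it is not solvable for $d\ge6$. ∎

### 3.2. The quintic

One root of a quintic determines the others by radicals, so the preceding argument does not apply when $d=5$. We need two further lemmas.

**Lemma 3.2.** *Suppose $n>m$, $\Gamma$ is flat, and $\theta$ vanishes somewhere. Then $\Gamma$ descends to a field of transcendence degree at most one over $F_0$.*

*Proof.* Let $Y\to\mathbb P^1$ be the connected cyclic cover on which $\Omega=\omega^N$ for a meromorphic one-form $\omega$. This form has at least one pole, and all its poles are simple.

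On a connected finite cover $\Gamma'$ of $\Gamma$, the maps $p,q$ lift to $p',q':\Gamma'\to Y$. Their degrees satisfy $n'/m'=n/m$, and $q'^*\omega=\kappa\,p'^*\omega$ for a constant $\kappa$. With local degrees now taken on $\Gamma'$, the residues $c(x)$ of $\omega$ satisfy

$$b_e\,c(q'(e))=\kappa\,a_e\,c(p'(e)). \tag{3.1}$$

Summing absolute values as in (2.1) gives $|\kappa|=n/m$.

Let $\phi$ be a field automorphism of $\mathbb C$. The numbers $\phi(c(x))$ sum to zero. So there is a complex-valued harmonic function $G$ on $Y$ minus the poles, with singularities $\phi(c(x))\log|\zeta|$. By (3.1), the function $G\circ q'-\phi(\kappa)\,G\circ p'$ is bounded and harmonic, hence constant.

The meromorphic function $h=2\partial G/\omega$ therefore satisfies $h\circ q'=\text{const}\cdot h\circ p'$. Since $n'\ne m'$, comparison of degrees shows that $h$ is constant. Thus every $\phi$ fixes the ratios of the nonzero residues, and these ratios are rational. Scale $\omega$ so that its residues are rational. Then (3.1) gives $\kappa=\pm n/m$.

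Integration of $\omega$ defines a $\mathbb Q$-linear map

$$\chi:H_1(Y,\mathbb Q)\to\mathbb C/2\pi i\mathbb Q .$$

For $\Theta=q'_*p'^*$ we have $\chi\circ\Theta=\pm n'\chi$. By the Cauchy–Schwarz inequality, the transpose of $\Theta$ has $L^2$ norm at most $\sqrt{m'n'}<n'$ on harmonic one-forms. Hence $\Theta\mp n'$ is invertible, and $\chi=0$. A nonzero multiple of $\omega$ is therefore $du/u$ for a meromorphic function $u$ on $Y$.

Deck transformations multiply $\omega$ by roots of unity. These must be $\pm1$, because the residues are rational. After raising $u$ to a power and rescaling it, each deck transformation sends $u$ to $u$ or to $1/u$. So $u+1/u$ is a rational function on $\mathbb P^1$.

Finally, $(u\circ q')^m=C\,(u\circ p')^{\pm n}$ for some $C\in\mathbb C^*$. Thus $u+1/u$ gives a descent to the algebraic closure of $F_0(C)$. ∎

**Lemma 3.3.** *Let $G$ be a finite permutation group with a transitive solvable normal subgroup $H$. If $\gamma\in G$ has exactly five orbits, then the group induced on them by the centralizer of $\gamma$ does not contain $A_5$.*

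*Proof.* Take a counterexample of least degree, and let $D$ be the centralizer. Let $V\subset H$ be a minimal normal subgroup of $G$. It is elementary abelian, and its orbits form a system of blocks.

Since $D$ is primitive on the five orbits of $\gamma$, the element $\gamma$ has either five orbits or one orbit on the blocks. Five would give a smaller counterexample. So $\gamma$ permutes the blocks cyclically.

Let there be $k$ blocks, and let $B$ be one of them. Then $\gamma^k$ has five orbits on $B$. Since $D=D_B\langle\gamma\rangle$, the stabilizer $D_B$ induces the same group on these orbits as $D$. By minimality, $k=1$. Thus $V$ acts regularly, and $G$ is a group of affine maps of $V$.

The five orbits have equal length. Hence $|V|=5^j$, and $\gamma$ has order $5^{j-1}$. As a unipotent matrix of size $j+1$ over $\mathbb F_5$, it satisfies $\gamma^{5^i}=1$ whenever $5^i\ge j+1$. This forces $j\le2$.

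If $j=1$, then $G$ is solvable. If $j=2$, then $\gamma$ is either a nonzero translation or has a nontrivial unipotent linear part. In both cases the linear parts of $D$ preserve a line, so $D$ is solvable. This is a contradiction. ∎

**Theorem 3.4.** *A generally convergent iteration in radicals of order greater than one exists if and only if $d\le4$.*

*Proof.* Example 4.1 gives existence, and Theorem 3.1 treats $d\ge6$. Suppose such an iteration exists for $d=5$.

Let $L$ be the algebraic closure of $F_0(t^0)$ in the splitting field of $P$ over $F_0(t^0,z)$. It is a solvable Galois extension of $F_0(t^0)$, and all components are defined over it. The Galois group of $f$ over $L$ contains $A_5$. There is no factor $w-a$, since Theorem 2.9 would make $a\in L$ a root.

Take a component $\Gamma$. Edges from $A$ end in $A$ and have $b_e>a_e$. Summing over them gives $n>m$. The set $A$ contains a cycle of $\Gamma$, so by transitivity over $L$ every root is periodic for $\Gamma$.

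The cross-ratios of the five roots generate a field of transcendence degree two over $F_0$. If $\Gamma$ is flat, then (2.5) forces $\theta=0$ on a cycle in $A$, and Lemmas 3.2 and 2.6 show that $\Gamma$ is folded. If $\Gamma$ is not flat, Lemmas 2.4 and 2.6 give the same conclusion.

The field $K(w)\cap\mathcal Z$ is stable under $\operatorname{Gal}(K/L)$. By Galois descent and Lüroth's theorem, we may choose $\varpi\in L(w)$ in Lemma 2.5.

Since $A$ is the set of successors of its own points, it is a union of fibres of $\varpi$. This partition is invariant under $A_5$. It cannot consist of five singletons, by the Riemann–Hurwitz formula. Hence $A$ is one fibre, lying over a point $y_0\in\mathbb P^1(L)$.

Let $M$ be the Galois closure of $L(w)/L(\varpi)$, with group $G$ acting on the solutions of $\varpi(w')=\varpi(w)$. The field $\mathcal Z$ is normal over $L(\varpi)$, so $H=\operatorname{Gal}(M\mathcal Z/\mathcal Z)$ is a normal subgroup of $G$. It is transitive by Lemma 2.5. It is solvable because the $w'$ are roots of $P(z_1,\cdot)$.

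The inertia group above $y_0$ is generated by an element $\gamma$ whose five orbits correspond to the points of $A$. Since $L$ contains all roots of unity, the decomposition group centralizes $\gamma$. It acts on the five orbits as the Galois group of $f$ over $L$, which contains $A_5$. This contradicts Lemma 3.3. ∎

### 3.3. Towers

Following [4], a *tower* is a finite sequence of iterations. The coefficients of each stage are rational in $t$ and in the limits of the earlier stages, and the final output is rational in $t$ and all the limits. We allow each stage to be any algebraic iteration that satisfies (H) on its parameter variety, with every orbit from $\mathcal W$ convergent.

**Corollary 3.5.** *For $d\ge6$, no such tower outputs a root for generic data and all choices of branches.*

*Proof.* We show that at each stage the branches can be chosen so that the Galois group of $f$ still contains $A_d$ after the limit is adjoined.

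If the stage has a factor $w-a$, it has only one such factor, since otherwise an orbit could alternate. Then $a$ is rational in the data, and we choose this branch.

Otherwise, Lemma 2.7 lets us steer the orbit to a sink. By Proposition 2.8, the Galois group permutes the sinks while preserving cross-ratios. Their splitting field therefore has a group isomorphic to a finite subgroup of $\mathrm{PGL}_2(\mathbb C)$. This also holds when there are at most three sinks. The composition factors of such a group are cyclic or $A_5$, so the simple group $A_d$ survives the extension.

The final field therefore contains no root. ∎

## 4. Examples

**Example 4.1.** In any degree, consider

$$f(w)=\frac{f(z)^2}{1+f(z)^2}. \tag{4.1}$$

For every choice of branches, $y_k=1/f(z_k)$ satisfies $y_{k+1}=y_k^2+1$. The filled Julia set of $y^2+1$ is a Cantor set, so (4.1) is generally convergent, with order two. For instance, $f(z_0)=1$ gives the residuals

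$$1,\quad \tfrac12,\quad \tfrac15,\quad \tfrac1{26},\quad \tfrac1{677},\quad \tfrac1{458330},\ \dots$$

For $d\le4$ this is an iteration in radicals. Every root has all the roots as successors, as Theorem 2.9 requires. For $d\ge4$ the cross-ratios of the roots vary with $t$, so the family is not constant up to conjugacy.

**Example 4.2.** The sign in (1.2) matters even near a root. One can make it irrelevant locally by keeping the square root only in terms of higher order, as in

$$z_{k+1}=z_k-\Big(1+\tau_k+2\tau_k^2\pm\tau_k^3\sqrt{1-4\tau_k}\Big)\frac{f(z_k)}{f'(z_k)}. \tag{4.2}$$

Without the last term this is the fourth-order method (3.9) of [2]. Near a simple root $r$, the last term changes the step by $O(|z_k-r|^4)$. So (4.2) has order at least four for both signs, and uses two values of $f$ and one of $f'$.

By Corollary 2.10, in every degree $d\ge4$ an open set of polynomials has an attracting cycle of (4.2) that contains no root. The same holds if the bracket is replaced by any algebraic function of $\tau_k$ whose branches all equal one at zero.

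## 5. Conclusions

Table 1 collects the results. In each row, the requirement is imposed on an open dense set of data and for every choice of branches.

**Table 1.** Degrees for which an iteration exists.

| Operations in one step | Requirement | Degrees |
|---|---|---|
| Rational [3] | $z_k$ converges to a root | exactly $d\le3$ |
| Arbitrary algebraic | $z_k$ converges to a root | exactly $d\le3$ |
| Square roots | $f(z_k)\to0$ | exactly $d\le3$ |
| Radicals | $f(z_k)\to0$, order greater than one | exactly $d\le4$ |
| Radicals | $f(z_k)\to0$ | all $d\le4$, no $d\ge6$ |
| Arbitrary algebraic | $f(z_k)\to0$ | all $d$ |

We have not decided the case of radicals for $d=5$ without the assumption on the order. For square-root methods of Cauchy type there is no such exception: in degree four or more, general convergence, if it holds at all, must depend on the rule that selects the signs.
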